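# A Short Proof of Strong Lagrange Duality for Evenly Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Fajardo, Rodríguez and Vidal proved strong Lagrange duality for problems on a locally convex space whose objective and constraint functions are proper and evenly convex. Their theorem assumes a cone constraint qualification, the e′-convexity of a sum of two epigraphs, and an additivity condition. We prove it, under the same hypotheses, directly from the definitions. The proof applies one membership test twice and adds two inequalities. It uses no auxiliary optimization problem and no earlier duality theorem. We also show that the additivity condition can be deleted when the objective is finite at some feasible point, but not in general.

**Keywords** Evenly convex function · E-affine minorant · Lagrange duality · Regularity condition

**Mathematics Subject Classification** 52A20 · 26B25 · 90C25

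## 1 Introduction

Intersections of open halfspaces are known as *evenly convex* (*e-convex*) sets. They go back to Fenchel [1], and functions with e-convex epigraphs were studied in [2]. Martínez-Legaz and Vicente-Pérez [3] equipped these functions with the *c-conjugation*, an instance of Moreau's generalized conjugation [4]. A Fenchel-type duality theory was built on it in [5].

Fajardo, Rodríguez and Vidal [6] then treated Lagrange duality for a proper e-convex objective and arbitrarily many proper e-convex constraints. Their main result, [6, Th. 4.1], gives strong duality under three hypotheses:

- the e-convex cone constraint qualification (ECCQ), modelled on the condition of [7];
- the e′-convexity of a sum of epigraphs of c-conjugates;
- an additivity condition.

The proof in [6] first computes an e′-convex hull by means of the biconjugation theorem and the even convexity of sums [6, Prop. 4.1]. It next characterizes (ECCQ) through duality for a family of auxiliary problems [6, Prop. 4.2]. Finally, it combines this with the Fenchel duality theorem [5, Cor. 15]. A second route, through [6, Props. 5.1 and 5.2], rests on the perturbational duality theorem of [8]. The extension to constraints that need not be e-convex in [9, Sect. 4] reuses the hull computation. Related results appear in [10–12], whose full texts we have not consulted, so our comparison of proofs is with [6] and [9].

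In this paper we regard the epigraph of a c-conjugate as a set of e-affine minorants. An e′-convex set contains every e-affine function lying below its upper envelope. One use of this fact splits the constant function equal to the optimal value into a minorant of the objective and a minorant of the indicator of the feasible set. A second use produces a multiplier from the latter, and adding the two minorants ends the proof. The auxiliary problems, the Fenchel duality theorem, the hull computation and the even convexity of sums all become unnecessary. We prove everything that we use.

Several ingredients are known. Splitting a point in a sum of epigraphs is the standard device behind closedness-type conditions in convex optimization [13, 14]. The test point that encodes the optimal value appears in [15, Lemma 4.4]. Inequality (2) below is used together with (ECCQ) in the proof of [6, Prop. 5.2]. Our contribution is the direct argument assembled from these ingredients, and the analysis of the additivity condition.

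Section 2 contains the definitions and two lemmas, and Sect. 3 states the dual pair. The theorem is proved in Sect. 4. Section 5, which that proof does not need, examines the additivity condition.

## 2 Preliminaries

Let $X$ be a real separated locally convex space with topological dual $X^*$, and put $W:=X^*\times X^*\times\mathbb R$. We write $\delta_C$ for the indicator function of a set $C$. A function $\varphi:X\to\mathbb R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}\varphi\neq\emptyset$. It is *e-convex* if $\operatorname{epi}\varphi$ is an intersection of open halfspaces of $X\times\mathbb R$.

For $w=(x^*,y^*,\alpha)\in W$, set $c(x,w):=\langle x,x^*\rangle$ if $\langle x,y^*\rangle<\alpha$, and $c(x,w):=+\infty$ otherwise. Each $p=(w,\beta)\in W\times\mathbb R$ determines the *e-affine* function
$$a_p:=c(\cdot,w)-\beta .$$
Thus an e-affine function has the form $\ell+\delta_H$, where $\ell$ is continuous and affine and $H$ is an open halfspace, $X$ or $\emptyset$. Positive multiples of e-affine functions are e-affine.

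The *c-conjugate* of $\varphi$ is $\varphi^c(w):=\sup_{x\in X}\{c(x,w)-\varphi(x)\}$, with the convention $(+\infty)-(+\infty)=-\infty$. Equivalently,
$$\operatorname{epi}\varphi^c=\{p\in W\times\mathbb R: a_p\le\varphi\}. \tag{1}$$
Since two strict inequalities can be added, $a_{p+q}$ equals $a_p+a_q$ wherever the latter is finite. Hence
$$a_{p+q}\le a_p+a_q\qquad\text{for all }p,q\in W\times\mathbb R. \tag{2}$$

**Definition 2.1** A set $D\subseteq W\times\mathbb R$ is *e′-convex* if it is the epigraph of a function $\sup_{(x,\gamma)\in M}\{c(x,\cdot)-\gamma\}$ for some $M\subseteq X\times\mathbb R$, that is, if
$$D=\{p: a_p(x)\le\gamma\ \text{ for all }(x,\gamma)\in M\}. \tag{3}$$

For an arbitrary $D\subseteq W\times\mathbb R$, we call $e_D:=\sup_{p\in D}a_p$ its *envelope*. The membership test below is an elementary fact of generalized conjugation (cf. [4, 16]).

**Lemma 2.1** *If $D$ is e′-convex and $a_p\le e_D$, then $p\in D$.*

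*Proof* Take $M$ as in (3). Every $(x,\gamma)\in M$ satisfies $e_D(x)\le\gamma$, and hence $a_p(x)\le\gamma$. □

The next lemma is one direction of [3, Th. 16].

**Lemma 2.2** *Let $\varphi$ be proper and e-convex, $x\in X$, and $r\in\mathbb R$ with $r<\varphi(x)$. Then there is an e-affine function $a\le\varphi$ with $a(x)\ge r$.*

*Proof* Some open halfspace contains $\operatorname{epi}\varphi$ and misses $(x,r)$. So there is $(u^*,s)\in X^*\times\mathbb R$ with
$$\langle z-x,u^*\rangle<s(\rho-r)\qquad\text{for all }(z,\rho)\in\operatorname{epi}\varphi .$$
Letting $\rho\to+\infty$ shows that $s\ge0$. If $s>0$, take the affine function $a:=r+\langle\cdot-x,u^*\rangle/s$.

If $s=0$, then $\operatorname{dom}\varphi$ lies in $H:=\{z:\langle z-x,u^*\rangle<0\}$, which misses $x$. This case therefore cannot occur at a point of $\operatorname{dom}\varphi$. The first case, applied at such a point, gives a continuous affine function $\ell\le\varphi$. Take $a:=\ell+\delta_H$. □

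## 3 The Primal Problem and Its Lagrange Dual

Let $T$ be any index set, and let $f$ and $g_t$, $t\in T$, be proper e-convex functions on $X$. Assume that $A:=\{x\in X: g_t(x)\le0,\ t\in T\}$ is non-empty, and consider
$$v:=\inf_{x\in A}f(x). \tag{$P$}$$
Let $\mathbb R_+^{(T)}$ be the set of finitely supported families $\lambda=(\lambda_t)_{t\in T}$ of non-negative numbers, and put $\lambda g:=\sum_{\lambda_t>0}\lambda_tg_t$. The Lagrange dual of $(P)$ is
$$\sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in X}\{f(x)+\lambda g(x)\}. \tag{$D_L$}$$
Since $\lambda g\le\delta_A$, the value of $(D_L)$ is at most $v$. Strong duality (equal values, with the supremum attained) therefore holds as soon as
$$f+\lambda g\ge v\ \text{ on }X\qquad\text{for some }\lambda\in\mathbb R_+^{(T)}. \tag{4}$$

The hypotheses of [6, Th. 4.1] concern the sets
$$K:=\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}(\lambda g)^c,\qquad S:=\operatorname{epi}f^c+\operatorname{epi}\delta_A^c ,$$
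and the function
$$h_{f,\delta_A}:=\sup\{a_{p+q}: a_p\le f,\ a_q\le\delta_A\}$$
of [6, Def. 2.3]. By (1), this function is just $e_S$.

## 4 The Strong Duality Theorem

We first find the envelope of $K$. As in [6, Prop. 4.1], the point is that multipliers can be scaled, but here one constraint at a time suffices.

**Proposition 4.1** $e_K=\delta_A$.

*Proof* We have $e_K\le\delta_A$ because $\lambda g\le\delta_A$, and $e_K\ge0$ by taking $\lambda=0$. If $x\notin A$, choose $t$ and $r$ with $0<r<g_t(x)$. Lemma 2.2 gives an e-affine $a\le g_t$ with $a(x)\ge r$. Since $na\le ng_t$, we get $e_K(x)\ge nr$ for every $n\ge1$. Hence $e_K(x)=+\infty$. □

**Definition 4.1** ([6, Def. 4.1]) The constraint system satisfies (ECCQ) if $K$ is e′-convex.

**Theorem 4.1** ([6, Th. 4.1]) *In the setting of Sect. 3, suppose that (ECCQ) holds, that $S$ is e′-convex, and that $f+\delta_A=h_{f,\delta_A}$. Then*
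$$\inf_{x\in A}f(x)=\max_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in X}\{f(x)+\lambda g(x)\}.$$

*Proof* We verify (4), which is trivial if $v=-\infty$. Otherwise the constant function $v$ equals $a_{p_0}$, where $p_0:=(0,0,1,-v)$ if $v\in\mathbb R$ and $p_0:=(0,0,0,0)$ if $v=+\infty$.

Since $a_{p_0}\le f+\delta_A=e_S$, Lemma 2.1 gives $p_0\in S$. That is, $p_0=p+q$ with $a_p\le f$ and $a_q\le\delta_A$.

Since $a_q\le\delta_A=e_K$, Lemma 2.1 gives $q\in K$. That is, $a_q\le\lambda g$ for some $\lambda\in\mathbb R_+^{(T)}$.

By (2), $\ v=a_{p+q}\le a_p+a_q\le f+\lambda g$. □

*Remark 4.1* The proof covers the case $v=+\infty$, which the statement in [6] allows but its proof does not discuss. The additivity condition $f+\delta_A=h_{f,\delta_A}$ was used only through its consequence $v\le e_S$.

## 5 Comparing the Hypotheses

The inequality $v\le e_S$ turns out to be automatic when $f$ is finite at some feasible point. The argument uses a familiar property of an open halfspace, and hence of e-convex sets: it contains the open segment joining any of its points to a point of its closure.

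**Proposition 5.1** *In the setting of Sect. 3, if $A\cap\operatorname{dom}f\ne\emptyset$, then $v\le e_S$.*

*Proof* Fix $x_0\in A\cap\operatorname{dom}f$, a point $x$ with $e_S(x)<+\infty$, and $\tau\in\,]0,1[$. Put $z:=(1-\tau)x+\tau x_0$. Let $p_i=(x_i^*,y_i^*,\alpha_i,\beta_i)$, $i=1,2$, satisfy $a_{p_1}\le f$ and $a_{p_2}\le\delta_A$. Such points exist by Lemma 2.2 and because $0\le\delta_A$. Write $\ell_i:=\langle\cdot,x_i^*\rangle-\beta_i$.

Since $\ell_2\le a_{p_2}\le\delta_A$, the point $(x_2^*,0,\varepsilon,\beta_2)$ lies in $\operatorname{epi}\delta_A^c$ for every $\varepsilon>0$. Its sum with $p_1$ lies in $S$, so
$$\langle x,y_1^*\rangle<\alpha_1+\varepsilon\qquad\text{and}\qquad\ell_1(x)+\ell_2(x)\le e_S(x).$$
Hence $\langle x,y_1^*\rangle\le\alpha_1$, and symmetrically $\langle x,y_2^*\rangle\le\alpha_2$. Also $\langle x_0,y_i^*\rangle<\alpha_i$, because $a_{p_i}(x_0)$ is finite. Therefore $\langle z,y_i^*\rangle<\alpha_i$ for $i=1,2$, and
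$$a_{p_1}(z)+a_{p_2}(z)=\ell_1(z)+\ell_2(z)\le(1-\tau)\,e_S(x)+\tau f(x_0).$$
The supremum of $a_{p_1}(z)$ over the admissible $p_1$ is $f(z)$, by Lemma 2.2. The supremum of $a_{p_2}(z)$ is $\delta_A(z)$, by Proposition 4.1 and the inclusion $K\subseteq\operatorname{epi}\delta_A^c$. Thus
$$v\le f(z)+\delta_A(z)\le(1-\tau)\,e_S(x)+\tau f(x_0).$$
Now let $\tau\to0$. □

Combining this with Remark 4.1 gives the following.

**Corollary 5.1** *In the setting of Sect. 3, suppose that $A\cap\operatorname{dom}f\neq\emptyset$, that (ECCQ) holds, and that $S$ is e′-convex. Then strong duality holds for $(P)$ and $(D_L)$.*

In the two examples below, $X=\mathbb R$ and $\mathbb R_{++}:=\,]0,+\infty[$. Every set $\operatorname{epi}\varphi^c$ is e′-convex, as one sees by taking $M=\operatorname{epi}\varphi$ in (3). The first example shows that Corollary 5.1 applies to problems that Theorem 4.1 does not cover.

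*Example 5.1* Let $f=\delta_{]-\infty,0[}$, with a single constraint function, identically zero. Then $A=\mathbb R$ and $K=\operatorname{epi}\delta_A^c=\{0\}\times\{0\}\times\mathbb R_{++}\times\mathbb R_+$. From (1),
$$\operatorname{epi}f^c=\mathbb R_+\times\big(\mathbb R_+^2\setminus\{(0,0)\}\big)\times\mathbb R_+ ,$$
so
$$S=\mathbb R_+\times\mathbb R_+\times\mathbb R_{++}\times\mathbb R_+=\operatorname{epi}\delta_{]-\infty,0]}^c .$$
All hypotheses of Corollary 5.1 hold. The additivity condition fails, since $e_S(0)=0$ while $f(0)=+\infty$.

The second example shows that the assumption $A\cap\operatorname{dom}f\neq\emptyset$ cannot be removed from the corollary.

*Example 5.2* Let $f=\delta_{]0,+\infty[}$, $g_0(x)=x$, and $g_n=\delta_{]-\infty,1/n]}$ for integers $n\ge1$. Then $A=\,]-\infty,0]$ and
$$\operatorname{epi}\delta_A^c=\mathbb R_+\times\mathbb R_+\times\mathbb R_{++}\times\mathbb R_+ .$$
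Given $q=(x^*,y^*,\alpha,\beta)$ in this set, choose $n$ with $y^*/n<\alpha$. Then $a_q\le x^*g_0+g_n$. Hence $K=\operatorname{epi}\delta_A^c$, and (ECCQ) holds.

The set $\operatorname{epi}f^c$ is obtained from that of Example 5.1 by changing the signs of the first two coordinates. So $S=\mathbb R\times\mathbb R\times\mathbb R_{++}\times\mathbb R_+=\operatorname{epi}\delta_{\{0\}}^c$ is e′-convex.

However, $v=+\infty$, whereas each $f+\lambda g$ is non-negative and equals $\lambda_0x$ for small $x>0$. The value of $(D_L)$ is therefore $0$.

## 6 Conclusions

The strong duality theorem of [6] follows, under its original hypotheses, from the definition of an e′-convex set, the existence of e-affine minorants, and inequality (2). Each of the two e′-convexity hypotheses is used once, to place a single point in a set. The additivity condition is needed only when the objective equals $+\infty$ on the whole feasible set.
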